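# Eigenvalue skewness of random matrices with anisotropic Gaussian noise and a converse to the spherical design condition in Diffusion Tensor Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue skewness of a centered $3\times3$ Gaussian symmetric matrix is uniformly distributed when the noise is isotropic. In simulations of diffusion tensor imaging (DTI), Gasbarra, Pajevic and Basser found that it still looks uniform under strongly anisotropic noise. We ask whether it can be exactly so. For centered Gaussian noise whose traceless part has a nonsingular covariance, the answer is no: unless that part is isotropic, the skewness density is not uniform, or even polynomial, on any interval. However, the density departs from uniformity only at third order in the anisotropy, and this order is sharp. For the same class of noise in every dimension $m\ge3$, the norm of the traceless part is independent of its normalized spectrum only when that part is isotropic. In DTI with a spherical true tensor, a nonsingular Fisher information and an asymptotically efficient estimator, the skewness is asymptotically uniform if and only if the information-weighted gradient directions integrate quartic forms exactly. The proof of the main result continues a probability density into the complex plane and bounds its growth at infinity.

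## 1. INTRODUCTION

A symmetric tensor in three dimensions has three rotational invariants: its trace, the size of its traceless part, and the shape of that part. The shape is a single number, known in imaging as the mode [6]. It runs from $-1$ for oblate tensors to $1$ for prolate ones. Since it is unchanged by rescaling, it can be used for inference when the noise level is unknown, provided that its distribution under pure noise is understood.

### 1.1. THE SKEWNESS STATISTIC

Gasbarra, Pajevic and Basser [7] studied the statistic $\tau_3=\sqrt2\,\kappa_3\kappa_2^{-3/2}$, where $\kappa_r$ is the $r$-th central moment of the eigenvalues. For a spherical mean tensor and isotropic Gaussian noise, they showed that $\tau_3$ is uniform on $[-1,1]$ and independent of $\kappa_2$. They also showed that spherical designs of order at least 4 make the estimation error in DTI asymptotically isotropic.

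Their simulations include a commercial gradient table for which the error is far from isotropic [7, Section 7.2, Design 5]. There the $\chi^2_5$ calibration of $\kappa_2$ fails. Yet $|\tau_3|$ still appears uniform and independent of $\kappa_2$. This raises a question which, to our knowledge, has not been considered:

> *Is there anisotropic Gaussian noise under which the skewness is exactly uniform? If not, why is the difference so hard to see?*

The paper is organized as follows. Section 2 recalls the spectral coordinates and a moment formula. Section 3 shows that anisotropy affects the skewness only at third order. Section 4 contains the main result, that it always does affect it, and a companion result on independence. Section 5 gives the consequence for gradient designs, and Section 6 returns to Design 5. The estimate on which the main result rests is proved in the Appendix.

### 1.2. TRACELESS GAUSSIAN MATRIX DISTRIBUTION

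Let $V_m$ be the space of traceless real symmetric $m\times m$ matrices, with $\langle x,x'\rangle=\operatorname{Tr}(xx')$, and let $V=V_3$, of dimension 5. Throughout, $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a **positive definite** operator on $V$ (on $V_m$ in Section 4.2). We call $X$ *isotropic* when $\Sigma$ is a multiple of the identity operator $I$. The traceless part of the isotropic noise of [7] has $\Sigma=I/(2\mu)$.

For $x\in V\setminus\{0\}$ the skewness is
$$\tau(x)=3\sqrt6\,\det(x)/|x|^3 .$$
Suppose that $\sqrt{a^{(n)}}\,(D^{(n)}-\bar\gamma\,\mathrm{Id})$ converges in law to a Gaussian matrix with traceless part $X$. Then $(3a^{(n)}\kappa_2,\tau_3)$ converges in law to $(|X|^2,\tau(X))$. If $\sigma_{\max},\sigma_{\min}$ are the extreme eigenvalues of $\Sigma$, we measure the anisotropy by
$$\varepsilon=\frac{\sqrt{\sigma_{\max}}-\sqrt{\sigma_{\min}}}{\sqrt{\sigma_{\max}}+\sqrt{\sigma_{\min}}}\in[0,1).$$

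**Remark 1.1.** Uniformity in the isotropic case also appears in turbulence [10], and is equivalent to the $3\times3$ spacing ratio law of [2]. Eigenvalue inference under isotropic and non-isotropic noise is developed in [14, 15]. The direction $X/|X|$ has the angular central Gaussian law, which determines $\Sigma$ up to scale [16]. Here we observe only the rotation orbit of that direction.

## 2. SPECTRAL REPRESENTATION AND MOMENT FORMULA

A unit vector of $V$ has eigenvalues $\sqrt{2/3}\cos(\vartheta-2\pi i/3)$, $i=0,1,2$, with $0\le\vartheta\le\pi/3$. Then $\tau=\cos3\vartheta$, so $\tau$ labels the rotation orbits. It is Cartan's isoparametric cubic [4].

The angle $\vartheta$ is arc length along a great circle orthogonal to the orbits. The volume of an orbit is proportional to the Vandermonde determinant, hence to $\sin3\vartheta$. So on invariant functions the spherical Laplacian is $\partial_\vartheta^2+3\cot(3\vartheta)\partial_\vartheta$. The Legendre polynomial $P_\ell(\tau)$ is an eigenfunction with eigenvalue $-3\ell(3\ell+3)$, and therefore
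$$H_\ell(x)=|x|^{3\ell}P_\ell(\tau(x))$$
is a harmonic polynomial of degree $3\ell$.

Write $\mathbb E_M$ for expectation under $\mathcal N(0,M)$, write $(a)_k$ for the rising factorial, and put
$$M_u=u\Sigma(I+u\Sigma)^{-1},\qquad \Delta(u)=\det(I+u\Sigma).$$
The next formula is the usual device for ratios of quadratic forms [11].

**Lemma 2.1.** *If $H$ is a homogeneous polynomial of degree $2k\ge2$, then*
$$\mathbb E\,H(X/|X|)=\frac1{2^k\Gamma(k)}\int_0^\infty \mathbb E_{M_u}H\;\frac{du}{u\sqrt{\Delta(u)}}.\tag{2.1}$$
*The map $M\mapsto\mathbb E_MH$ extends to a homogeneous polynomial of degree $k$ on symmetric operators. If $H$ is harmonic, this polynomial is invariant under $M\mapsto M+cI$.*

*Proof.* Insert $2^k\Gamma(k)|X|^{-2k}=\int_0^\infty u^{k-1}e^{-u|X|^2/2}du$. Multiplication by $e^{-u|x|^2/2}$ turns $\mathcal N(0,\Sigma)$ into $\Delta(u)^{-1/2}\mathcal N(0,M_u/u)$, which gives (2.1). The other claims follow from $\mathbb E_MH=\langle\nabla,M\nabla\rangle^kH/(2^kk!)$. ∎

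## 3. DISTRIBUTION OF THE SKEWNESS

### 3.1. General covariance

The law of $\tau(X)$ is symmetric. It is thus determined by the moments $m_j=\mathbb E\,P_{2j}(\tau(X))$, $j\ge1$.

**Theorem 3.1.** *For every $j\ge1$,*
$$|m_j|\le \frac{6j\,\varepsilon^{3j}}{\sqrt{1-\varepsilon^2}}.$$
*Consequently $\tau(X)$ has the density $\phi=\frac12\big(1+\sum_{j\ge1}(4j+1)m_jP_{2j}\big)$, which is analytic on $[-1,1]$, and*
$$\sup_{[-1,1]}|2\phi-1|\le\frac{6\varepsilon^3(5+3\varepsilon^3)}{(1-\varepsilon^3)^3\sqrt{1-\varepsilon^2}}.$$

*Proof.* Put $k=3j$. Let $M$ have extreme eigenvalues $a_-\le a_+$, and let $s=a_+-a_-$. One of $M-a_-I$ and $a_+I-M$, say $M'$, has trace at most $5s/2$. Its spectrum lies in $[0,s]$, so $\operatorname{Tr}M'^i\le\frac52s^i$ for all $i\ge1$. Hence the series
$$\mathbb E_{M'}e^{t|x|^2}=\exp\sum_{i\ge1}(2t)^i\operatorname{Tr}M'^i/(2i)$$
is dominated coefficientwise by $(1-2st)^{-5/4}$. By Lemma 2.1 and $|P_{2j}|\le1$,
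$$|\mathbb E_MH_{2j}|=|\mathbb E_{M'}H_{2j}|\le\mathbb E_{M'}|x|^{2k}\le2^k(5/4)_k\,s^k .$$

Rescale so that $\sigma_{\max}=e^{2a}$ and $\sigma_{\min}=e^{-2a}$. Then $\varepsilon=\tanh a$ and $\Delta(u)\ge(1+u)^2$. For $M=M_u$ with $u=e^t$,
$$s=\frac{\sinh2a}{\cosh t+\cosh2a}=\frac{\varepsilon}{1+\xi^2},\qquad \xi=\frac{\sinh(t/2)}{\cosh a}.$$
Since $s$ is even in $t$ and $dt\le2\cosh a\,d\xi$,
$$\int_0^\infty \frac{s^k\,du}{u\sqrt\Delta}\le\int_{-\infty}^\infty\frac{s^k\,dt}{1+e^t}=\int_0^\infty s^kdt\le\varepsilon^k\cosh(a)\,B(\tfrac12,k-\tfrac12).$$
Thus (2.1) gives $|m_j|\le kc_k\varepsilon^k\cosh a$, where $c_k=(5/4)_kB(\frac12,k-\frac12)/k!$. Now $c_3<2$ and
$$\frac{c_{k+1}}{c_k}=\frac{(k+\frac54)(k-\frac12)}{k(k+1)}<1 .$$
As $\cosh a=(1-\varepsilon^2)^{-1/2}$, this proves the first bound. A Legendre series with geometrically decaying coefficients is analytic on $[-1,1]$, and summing the bounds gives the last inequality. ∎

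**Remark 3.2.** The size is more sensitive than the shape. The relative variance of $|X|^2$ is $2\operatorname{Tr}\Sigma^2/(\operatorname{Tr}\Sigma)^2$, which exceeds the $\chi_5^2$ value $2/5$ by an amount of order $\varepsilon^2$. No rescaling removes this discrepancy.

### 3.2. Covariances with two eigenvalues

**Proposition 3.3.** *Let $\Sigma=I+(\sigma-1)\Pi$, where $\Pi$ is an orthogonal projection of rank $r\geq 1$. Let $\bar P_j$ be the mean of $P_{2j}(\tau)$ over the unit sphere of the range of $\Pi$. Then, with $k=3j$,*
$$m_j=\bar P_j\,\frac{(r/2)_k}{\Gamma(k)}\int_0^\infty\Big(\frac{(\sigma-1)u}{(1+u)(1+\sigma u)}\Big)^k\frac{du}{u(1+u)^{(5-r)/2}(1+\sigma u)^{r/2}}.\tag{3.1}$$

*Proof.* Modulo multiples of $I$, the operator $M_u$ is $\Pi$ times the expression in large parentheses. Apply Lemma 2.1 with $\mathbb E_\Pi H_{2j}=2^k(r/2)_k\bar P_j$. ∎

**Remark 3.4.** If $\Pi$ projects onto the diagonal matrices, then $\bar P_1=1/4$ and $m_1\sim\frac4{715}(\sigma-1)^3$ as $\sigma\to1$. So the exponent 3 in Theorem 3.1 is sharp.

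If instead $\Pi$ projects onto a matrix with $\tau^2=1/3$, then $m_1=0$ for every $\sigma$, and $2\phi-1=O(\varepsilon^6)$. The moment $m_1$ therefore cannot settle our question.

## 4. CHARACTERIZATIONS OF ISOTROPY

### 4.1. Uniformity of the skewness

**Theorem 4.1.** *Let $X\sim\mathcal N(0,\Sigma)$ on $V_3$, with $\Sigma$ positive definite. The following are equivalent:*

1. *$X$ is isotropic;*
2. *$\tau(X)$ is uniform on $[-1,1]$;*
3. *$|\tau(X)|$ is uniform on $[0,1]$;*
4. *the density of $\tau(X)$ agrees with a polynomial on some interval.*

The idea is to project $X/|X|$ onto a randomly oriented uniaxial tensor. For $p$ in the unit sphere $\mathcal S^2$, with uniform probability $dp$, put
$$x(p)=\sqrt{3/2}\,(pp^\top-\mathrm{Id}/3),\qquad f(u,p)=\langle x(p),M_ux(p)\rangle .$$
The vector $x(p)$ has norm 1. As $u$ runs from $0$ to $\infty$, $f$ increases from $0$ to $1$ with $\partial_uf>0$. The image of the measure $du\,dp/(u\sqrt{\Delta})$ under $f$ therefore has the analytic density
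$$h(y)=\int_{\mathcal S^2}\frac{dp}{u\sqrt{\Delta(u)}\;\partial_uf}\bigg|_{f(u,p)=y},\qquad0<y<1.\tag{4.1}$$
In the isotropic case $h(y)=(1-y)^{3/2}/y$, which grows like $|y|^{1/2}$ at infinity. The following estimate is proved in the Appendix.

**Proposition 4.2.** *Suppose that every eigenvalue of $\Sigma$ has multiplicity at most 3. Then $h$ can be continued analytically to a ray $[R,\infty)$, on which $h(y)=O(\log^2y)$.*

*Proof of Theorem 4.1.* Theorem 3.1 gives (1)⇒(2), and symmetry gives (2)⇔(3). Clearly (2)⇒(4). Assume (4). By analyticity, $\phi$ is a polynomial on all of $[-1,1]$.

Suppose first that $\Sigma$ has an eigenvalue of multiplicity 4. After rescaling, Proposition 3.3 applies with $r=1$ and $\sigma\ne1$. So $m_j$ is a nonzero multiple of $P_{2j}(t_0)$ for a fixed $t_0$. The polynomials $P_{2j}$ and $P_{2j+2}$ have no common zero: by the three-term recurrence it would be a zero of $tP_{2j+1}(t)$, whereas $P_{2j}(0)\neq0$ and consecutive Legendre polynomials have no common zero. Hence infinitely many $m_j$ are nonzero, a contradiction.

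Suppose next that all multiplicities are at most 3. Let $p$ be uniform and independent of $X$, and put $T=\langle x(p),X/|X|\rangle$. A uniformly rotated copy of $X/|X|$ has the polynomial density $2\phi(\tau)$ on the unit sphere of $V$, and $T$ is distributed as one of its coordinates. Integrating over the other four coordinates shows that $T$ has an even polynomial density divisible by $1-t^2$. So $T^2$ has density
$$y^{-1/2}\sum_{i\ge0}r_i(1-y)^{i+1},$$
where the sum is finite and not zero.

On the other hand, (2.1) with $H=\langle x(p),\cdot\rangle^{2k}$ gives
$$\mathbb E\,T^{2k}=\frac{(1/2)_k}{\Gamma(k)}\int_0^1y^kh(y)\,dy,\qquad k\ge1 .$$
Comparing the two expressions,
$$\int_0^1y^kh(y)\,dy=\sum_ir_i'\,B(k,i+\tfrac52),\qquad r_i'=r_i\frac{\sqrt\pi\,\Gamma(i+2)}{\Gamma(i+\frac52)}.$$
A finite signed measure on $[0,1]$ is determined by its moments, so
$$h(y)=\frac{(1-y)^{3/2}}y\sum_ir_i'(1-y)^i .$$
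Every analytic continuation of this function grows at least like $|y|^{1/2}$, contradicting Proposition 4.2. The only case left is multiplicity 5, which is (1). ∎

**Remark 4.3.** Duistermaat and van der Kallen [5] proved that certain moments on a torus cannot all vanish, by continuing a generating function and using resolution of singularities. We borrow that strategy. The control of periods by orders of vanishing goes back to Malgrange [12]; see also [1]. Non-vanishing statements of this kind can fail outside the abelian setting, as Long [9] showed for $SU(2)$. Our proof uses in an essential way that $\Sigma$ is real.

### 4.2. Independence of size and shape

The second property seen in the simulations of [7] can be treated in every dimension.

**Theorem 4.4.** *Let $m\ge3$ and let $X\sim\mathcal N(0,\Sigma)$ on $V_m$, with $\Sigma$ positive definite. Then $|X|$ is independent of the spectrum of $X/|X|$ if and only if $X$ is isotropic.*

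*Proof.* Sufficiency is clear. For necessity, let $N=\dim V_m=m(m+1)/2-1$. Let $L$ be the top eigenspace of $\Sigma$, with dimension $d$ and orthogonal projection $\Pi$, and suppose that $d<N$.

Given $|X|=r$, the direction $\Theta=X/|X|$ has density proportional to $\exp(-r^2\langle\theta,\Sigma^{-1}\theta\rangle/2)$. As $r\to0$ this law tends to the uniform law on the unit sphere of $V_m$. As $r\to\infty$ it concentrates on $L$ and is invariant under the orthogonal group of $L$, so it tends to the law of a uniform unit vector $\Theta_L$ of $L$. By independence, the two limits have the same spectral law. Hence a uniformly rotated copy of $\Theta_L$ is uniform on the unit sphere of $V_m$.

Let $p$ be uniform on $\mathcal S^{m-1}$, let $x(p)$ be the unit vector along $pp^\top-\mathrm{Id}/m$, and put $w(p)=|\Pi x(p)|^2$. Computing $\mathbb E\langle x(p),\Theta_L\rangle^{2k}$ in two ways gives
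$$\mathbb E\,w^k\,\frac{(1/2)_k}{(d/2)_k}=\frac{(1/2)_k}{(N/2)_k}.$$
So $w$ has the law $\mathrm{Beta}(d/2,(N-d)/2)$. In particular $w$ vanishes somewhere, and $\mathbb P(w\le t^2)=O(t^d)$ as $t\to0$.

But $\sqrt w$ is Lipschitz on $\mathcal S^{m-1}$, so this probability is at least a constant times $t^{m-1}$. Thus $d\le m-1$. The same argument for $1-w$ gives $N-d\le m-1$. Therefore $N\le2m-2$, which is false for $m\ge3$. ∎

## 5. GRADIENT DESIGNS IN DTI

We use the model of [7, Section 6], with known reference signal and noise level and a spherical true tensor. For a limiting gradient distribution $\pi$, the Fisher information is the quadratic form
$$J(A)=\int w(|g|^2)\,(g^\top Ag)^2\,\pi(dg)$$
on symmetric matrices, where $w$ is the Rician information weight. Let $\nu$ be the image of $|g|^4w(|g|^2)\pi(dg)$ under $g\mapsto g/|g|$, normalized to be a probability.

**Theorem 5.1.** *Suppose that $J$ is finite and positive definite, and that the rescaled estimation error converges in law to $\mathcal N(0,J^{-1})$. The following are equivalent:*

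1. *$|\tau_3|$ is asymptotically uniform;*
2. *the rescaled $\kappa_2$ and $\tau_3$ are asymptotically independent;*
3. *$\nu$ and the uniform probability on $\mathcal S^2$ give the same integral to every homogeneous quartic.*

*For one shell of equally weighted directions $\Upsilon$, condition 3 says that $\Upsilon\cup(-\Upsilon)$, counted with multiplicity, is a spherical 5-design.*

*Proof.* By Theorems 4.1 and 4.4, conditions 1 and 2 each say that the traceless part of the limit is isotropic. The precision form of that part is $A\mapsto\min_cJ(A+c\,\mathrm{Id})$, which is proportional to $\operatorname{Var}_\nu(p^\top Ap)$. Condition 3 makes this form rotation invariant, hence a multiple of $|A|^2$.

Conversely, suppose that it equals $c|A|^2$ on $V$, with $c>0$. Put $S=\int pp^\top d\nu$. Adding a multiple of $\mathrm{Id}$ to $A$ does not change the variance, so for all symmetric $A,A'$,
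$$\int(p^\top Ap)(p^\top A'p)\,d\nu=c\big(\operatorname{Tr}AA'-\tfrac13\operatorname{Tr}A\operatorname{Tr}A'\big)+\operatorname{Tr}(SA)\operatorname{Tr}(SA').\tag{5.1}$$
Choose axes in which $S=\operatorname{diag}(s_1,s_2,s_3)$. For $i\ne j$, the factorizations $p_i^2\cdot p_j^2$ and $(p_ip_j)^2$ give
$$s_is_j-c/3=\int p_i^2p_j^2\,d\nu=c/2 .$$
The three products $s_is_j$ are thus equal and positive. Since $\operatorname{Tr}S=1$, we get $s_i=1/3$ and $c=2/15$. Then (5.1) gives the fourth moments of the uniform probability.

For the last sentence, multiply quadratic forms by $|p|^2$, and note that odd forms integrate to zero on an antipodal set. ∎

**Remark 5.2.** The sufficiency of condition 3 is due to [7]. The converse shows that passing to the scale-free statistic $\tau_3$ does not enlarge the class of exactly calibrated designs. By Theorem 3.1, however, every test based on $\tau_3$ and calibrated by the uniform law has an asymptotic level error of $O(\varepsilon^3)$.

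## 6. ILLUSTRATION OF THE RESULTS

The approximate calculations in this section are not used in any proof.

Take the covariance printed for Design 5 in [7], in units of $10^{-10}\,\mathrm{mm}^4/\mathrm s^2$. The coordinates $(D_{11}-D_{22})/\sqrt2$ and $(D_{11}+D_{22}-2D_{33})/\sqrt6$ have variances of about $10.1$ and $8.9$. The three coordinates $\sqrt2D_{ij}$ have variances between $2.3$ and $2.7$.

Neglecting correlations and averaging within the two groups gives the first example of Remark 3.4, with $\sigma\approx3.8$. Formula (3.1) then yields $m_1\approx0.012$ and $m_2\approx0.0003$. So the distribution function of $|\tau_3|$ stays within roughly $0.01$ of the uniform one, although the variances differ by a factor of almost four. In the same approximation, the effective number of degrees of freedom of $\kappa_2$ falls from 5 to about $3.5$.

The histograms of $\tau_3$ in [7] also show a linear trend at small sample sizes, which Section 2 accounts for. For $\ell\ge2$, $P_\ell(\tau)$ is a spherical harmonic of degree at least 6. Hence multiplying an isotropic Gaussian density by a polynomial of degree at most 5 makes the density of $\tau$ affine, and leaves $|\tau|$ uniform. The first term of a formal Edgeworth expansion has this form.

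## 7. CONCLUSION

For centered, nonsingular Gaussian noise on traceless $3\times3$ matrices, a uniform skewness characterizes isotropy. The apparent uniformity under anisotropic noise is explained by the absence of nonconstant even invariant harmonics below degree 6, which delays the effect of anisotropy to third order. In the DTI model considered here, exact asymptotic calibration of the skewness holds precisely for weighted designs that are exact on quartic forms.

For $m\ge4$ we have characterized isotropy by the independence of size and shape. We have not decided whether the law of the shape alone suffices in those dimensions, nor have we treated singular covariances.

## APPENDIX. Proof of Proposition 4.2

We write $h$ as an integral over a cycle in a complex surface. We then move the cycle away from the one region where the integrand is large, and estimate what remains. Throughout, all eigenvalues $\sigma_i$ of $\Sigma$ have multiplicity at most 3.

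### A.1. The density as a period

For $v\in\mathbb C^3$, put $q=v\cdot v$ and $x(v)=\sqrt{3/2}\,(vv^\top-q\,\mathrm{Id}/3)$. Extend $\langle\cdot,\cdot\rangle$ bilinearly. For a symmetric operator $A$, define the quartic form $A[v]=\langle x(v),Ax(v)\rangle$. Then
$$f=M_u[v]/q^2$$
is a rational function on $\mathbb X=\mathbb P^1\times\mathbb P^2$. Let $\mathcal C\subset\mathbb P^2$ be the conic $q=0$, and set
$$\mathbb X^\circ=\{u\ne0,\infty,\ \Delta(u)\ne0,\ q\ne0\},\qquad S_y=\{f=y\}\subset\mathbb X^\circ .$$
The form
$$\eta=\frac{du}{u\sqrt{\Delta(u)}}\wedge\frac{v_1dv_2\wedge dv_3+v_2dv_3\wedge dv_1+v_3dv_1\wedge dv_2}{4\pi\,q^{3/2}}$$
is single valued on the unramified cover
$$\tilde{\mathbb X}=\{(u,w,p):\ u\ne0,\ w^2=\Delta(u)\ne0,\ p\cdot p=1\}$$
of $\mathbb X^\circ$. Let $\tilde S_y$ be the preimage of $S_y$. For $0<y<1$, its real points with $u,w>0$ form a sphere $\gamma_y$, and (4.1) reads
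$$h(y)=\int_{\gamma_y}\eta/df.\tag{A.1}$$

Outside a finite set of values, $f:\tilde{\mathbb X}\to\mathbb C$ is a submersion and a locally trivial fibration [17]. Transport the homology class of $\gamma_y$ along a path that avoids these values and ends in a ray $[R,\infty)$. Then (A.1) is the analytic continuation of $h$ along that path [1, Chapter 10].

### A.2. Quartic forms on the conic

Rotations act transitively on $\mathcal C$. Given $p_0\in\mathcal C$, rotate so that $p_0=[1:-i:0]$. Put $v_\pm=v_1\pm iv_2$, and use the coordinates $(z,q)$ on $\mathbb P^2$ given by
$$v_+=1,\qquad v_3=z,\qquad v_-=q-z^2 .$$
We give $z$ weight 1 and $q$ weight 2.

The functionals
$$Y_0=\sqrt{3/2}\,x_{33},\qquad Y_{\pm1}=x_{13}\pm ix_{23},\qquad Y_{\pm2}=\tfrac12(x_{11}-x_{22})\pm ix_{12}$$
are unitary coordinates on $V\otimes\mathbb C$. In them, a real symmetric operator $A$ has a Hermitian matrix with $A_{kl}=A_{-l,-k}$. At $x(v)$, the coordinate $Y_k$ is a polynomial in $(z,q)$ of pure weight $2-k$, and
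$$A[v]=\sum_{k,l}A_{kl}Y_{-k}Y_l,\qquad\text{the $(k,l)$ term having weight }4+k-l.\tag{A.2}$$
On $\mathcal C$ we have $(Y_2,\dots,Y_{-2})=\sqrt{3/8}\,(1,2z,\sqrt6z^2,-2z^3,z^4)$. Therefore
$$\tfrac83A[v]\big|_{\mathcal C}=A_{-2,2}+4A_{-2,1}z+(2\sqrt6A_{-2,0}+4A_{-1,1})z^2+4(\sqrt6A_{-1,0}-A_{-2,-1})z^3+\cdots\tag{A.3}$$

**Lemma A.1.** *Let $A$ be real symmetric, and let $j$ be the order of vanishing of $A[v]|_{\mathcal C}$ at $p_0$.*

1. *Either $j\le4$, or $A[v]\equiv0$ on $\mathcal C$.*
2. *If $j\ge3$ and $A^2[p_0]=0$, then $(A_{kl})$ is tridiagonal. If moreover $j\ge4$ and $(A_{kl})$ is not diagonal, then $A^2[v]|_{\mathcal C}$ has order exactly 2 at $p_0$.*
3. *If $A$ is not scalar, then $A[v]$ and $A^2[v]$ do not both vanish identically on $\mathcal C$.*

*Proof.* (1) A quartic not vanishing on $\mathcal C$ has eight zeros there. They come in conjugate pairs, and $\mathcal C$ has no real point.

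(2) By (A.3), $A_{kl}=0$ for $|k-l|\ge3$. Hence $0=(A^2)_{-2,2}=A_{-2,0}^2$. The coefficient of $z^2$ then gives $A_{-1,1}=0$, so the matrix is tridiagonal. If $j\ge4$, then $A_{-2,-1}=\sqrt6\,b$, where $b=A_{-1,0}$, and $b\neq0$ unless the matrix is diagonal. In (A.3) for $A^2$, the first two coefficients vanish and the third is $2\sqrt6\cdot\sqrt6b^2+4b^2=16b^2$.

(3) If both vanish, part 2 shows that the matrix is diagonal for every choice of $p_0$. Then $A$ commutes with all rotations, and is scalar by Schur's lemma. ∎

Near $u=0$ we have
$$f=uF/q^2,\qquad F=\Sigma[v]-u\Sigma^2[v]+u^2\Sigma^3[v]-\cdots .$$
Let $Z\subset\mathcal C$ be the set of common zeros of $\Sigma[v]$ and $\Sigma^2[v]$. It is finite by Lemma A.1. For $p_0\in Z$, let $j$ be the order of $\Sigma[v]|_{\mathcal C}$ at $p_0$, and define an integer $d$ as follows:

- **(a)** if $j\le3$, put $d=j$;
- **(b)** if $j\ge4$ and $(\Sigma_{kl})$ is not diagonal, put $d=3$;
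- **(c)** if $(\Sigma_{kl})$ is diagonal, put $d=4$.

Then set
$$u=z^{4-d}U,\qquad q=z^2Q,\qquad F=z^dG.\tag{A.4}$$
For $p_0\in\mathcal C\setminus Z$, set $(U,Q,G)=(u,q,F)$. In both situations $f=UG/Q^2$.

**Lemma A.2.** *The function $G$ is holomorphic in $(U,z,Q)$ near the origin. There, $G$ and $\partial_UG$ do not both vanish.*

*Proof.* For $p_0\notin Z$ this is the definition of $Z$.

Let $p_0\in Z$, and give $u$ weight $4-d$. For holomorphy, every monomial of $F$ must have weight at least $d$. This is immediate for $d\le2$. For $d=3$, $\Sigma$ is tridiagonal, so $\Sigma^{i+1}$ has bandwidth at most $i+1$, and (A.2) gives the claim. For $d=4$, all powers of $\Sigma$ are diagonal, and (A.2) applies again.

In case (a), $G(0)\ne0$. In case (b), $\partial_UG(0)$ is the coefficient of $uz^2$ in $F$, which is nonzero by Lemma A.1(2). In case (c), $\Sigma[v]$ and $\Sigma^2[v]$ restrict to $\mathcal C$ as $G(0)z^4$ and $-\partial_UG(0)z^4$, and Lemma A.1(3) applies. ∎

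### A.3. Moving the cycles

The substitution (A.4) is biholomorphic for $z\ne0$. So the charts $(U,z,Q)$ glue to a complex manifold $\hat{\mathbb X}$, a neighbourhood of the compact curve $\hat{\mathcal C}=\{U=Q=0\}\cong\mathcal C$. Let $\mathcal D$ be the union of the divisors $z=0$ in the charts at the points of $Z$. Then $\hat{\mathbb X}\setminus\mathcal D$ is an open subset of $\mathbb X$.

Let $Z'$ be the finite set consisting of $Z$ and the isolated zeros of $\Sigma[v]|_{\mathcal C}$. On overlaps, the functions $U$ differ by nonvanishing factors, and so do the functions $Q$. By a partition of unity, choose functions $\chi$ and $\psi$ on $\hat{\mathbb X}$ with the following properties. In each chart they are $|U|$ and $|Q|$ times positive smooth functions of $(z,Q)$. Near each point of $Z'$, in the chart at that point, $\chi=|U|$ and $\psi=|Q|$.

For small $c>0$ and $|y|\ge1/c$, define
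$$T_y=\{UG=yQ^2,\ \chi\le2c,\ 0<|y|^{1/2}\psi\le2c^2\},\qquad B_y=T_y\cap\{\chi\le c,\ |y|^{1/2}\psi\le c^2\}.$$
Note that $T_y\setminus\mathcal D\subset S_y$, and that $U\neq0$ on $T_y$.

**Lemma A.3.** *If $c$ is small enough and $|y|\ge1/c$, every compact subset of $S_y$ can be deformed, within $S_y$, into $S_y\setminus B_y$.*

*Proof.* Call a point of $T_y$ *exceptional* if $\chi\ge c$ or $\partial_U(UG)=0$ there. We claim that, for small $c$, each exceptional point is close to a point of $Z'$, and satisfies $z\ne0$ and $\partial_zG\ne0$ in the chart at that point.

Consider a sequence of exceptional points with $c\to0$. After passing to a subsequence, it converges to a point of $\hat{\mathcal C}$, whose chart we use, and one of the two alternatives holds throughout.

If $\chi\ge c$, then $|UG|=O(c^4)$ gives $G=o(U)$. If $\partial_U(UG)=0$, then $G=-U\partial_UG$. In both cases $G(0)=0$, so $\gamma=\partial_UG(0)\ne0$ by Lemma A.2, and
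$$G=-\lambda\gamma U+o(U),\qquad\lambda\in\{0,1\}.$$
Since $Q^2=UG/y$ and $y\to\infty$, we also have $Q=o(U)$. Therefore $g(z)=G(0,z,0)$ satisfies
$$g(z)=-(1+\lambda)\gamma U+o(U)\ne0 .$$
So $z\ne0$ and $g$ has an isolated zero at the origin, whence the limit point lies in $Z'$. Finally, $g/g'\to0$ at an isolated zero, so $\partial_zG=g'(z)+O(g(z))\ne0$. This proves the claim.

Near a non-exceptional point, $(z,Q)$ are coordinates on $T_y$. There we take the real vector field that dilates $Q$ and fixes $z$, using the charts at $Z$ near $\mathcal D$. It increases $\psi$, because $Q$ is small. Near an exceptional point, $(U,Q)$ are coordinates on $T_y$. There we take the field that dilates $Q$ and fixes $U$. It increases $\psi=|Q|$ and preserves $\chi=|U|$.

A partition of unity gives a vector field $W$ on $T_y$ such that
$$W\psi>0,\qquad W\chi=0\ \text{ where }\chi\ge c,\qquad W\text{ is tangent to }\mathcal D .$$
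Multiply $W$ by a nonnegative cutoff which equals 1 on $B_y$ and vanishes near $\chi=2c$ and near $|y|^{1/2}\psi=2c^2$.

The sets $T_y\cap\{\psi\ge\psi_0\}$ are compact for $\psi_0>0$, so the flow exists for all positive times. It preserves $\mathcal D$, and it extends by the identity to $S_y$, in which $T_y\setminus\mathcal D$ is closed. It also preserves $\{\chi\le c\}$ and its complement, and never decreases $\psi$. On $B_y\cap\{\psi\ge\psi_0\}$ the rate $W\psi$ has a positive lower bound. Hence a compact subset of $S_y$ leaves $B_y$ in finite time and does not return. ∎

Fix such a $c$ from now on.

### A.4. The size of the integrand

By Hironaka's theorem there is a smooth projective modification $\mathbb Y\to\mathbb X$, isomorphic over $\mathbb X^\circ\setminus f^{-1}(0)$, with three properties:

- the complement $E$ of that set in $\mathbb Y$ is a divisor with simple normal crossings;
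- $f$ extends to a morphism $\mathbb Y\to\mathbb P^1$;
- the ideals of the lines $\mathbb P^1\times\{p_0\}$, $p_0\in Z$, become locally principal.

In local coordinates $\zeta_1,\zeta_2,\zeta_3$ adapted to $E$, put $\lambda_i=d\zeta_i/\zeta_i$ if $\{\zeta_i=0\}\subset E$, and $\lambda_i=d\zeta_i$ otherwise. Fix a continuous semialgebraic metric $\|\cdot\|$ on the line bundle generated by $\lambda_1\wedge\lambda_2\wedge\lambda_3$.

Near a point of $\mathbb X$, let $\varrho$ be the norm of the coordinate volume form. Then $\varrho\asymp\prod|\zeta_i|^{a_i}$, where $a_i$ is the log discrepancy of the component $\{\zeta_i=0\}$ of $E$. Suppose that the functions $g_i$ vanish only on the image of $E$, and that $\sum c_i(g_i)$ is log canonical (lc), where $(g)$ denotes the divisor of $g$. By the definition of this notion,
$$\varrho\lesssim\prod|g_i|^{c_i}.\tag{A.5}$$
Here and below, the constants do not depend on $y$.

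We use two standard facts about effective $\mathbb Q$-divisors $K$ on smooth varieties.

- **(L1) Inversion of adjunction** [8, Theorem 5.50]. If $H$ is a smooth hypersurface not contained in $K$, and $K|_H$ is lc, then $H+K$ is lc near $H$. On a curve, lc means that all coefficients are at most 1.
- **(L2) Connectedness**, a consequence of Nadel vanishing [13, Chapter 9]. If $K\subset\mathbb P^2$ has degree less than 3, the locus where $K$ is not Kawamata log terminal (klt) is connected. This locus contains no point where $K$ has multiplicity less than 1.

**Lemma A.4.** *If $\Pi$ is an orthogonal projection of rank 3 on $V$, then $\frac12(q\,\Pi[v])$ is lc on $\mathbb P^2$.*

*Proof.* At a real $v\ne0$, the differential of $v\mapsto x(v)$ has rank 3, while $\ker\Pi$ has dimension 2. So $\Pi[v]=|\Pi x(v)|^2$ has multiplicity at most 2 at real points, where also $q\ne0$.

If the lemma fails, then $t\,(q\,\Pi[v])$ fails to be klt for some rational $t<1/2$. By (L2), the locus where it fails is connected and has no real point. It is invariant under conjugation, so it is not a single point. It therefore contains a curve, of multiplicity at least 3 in $q\,\Pi[v]$.

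By Lemma A.1(3) applied to $\Pi=\Pi^2$, $q$ does not divide $\Pi[v]$. The curve is thus a line whose cube divides the quartic $\Pi[v]$. Such a line is unique, hence real, which is a contradiction. ∎

**Lemma A.5.** *For $|y|\ge1/c$, we have $\|\eta\|\lesssim|y|$ on $S_y\setminus B_y$.*

*Proof.* By compactness, it suffices to work near each point $(u_0,p_0)\in\mathbb X$.

**Case 1: $u_0$ is neither $0$ nor a zero of $\Delta$** (we allow $u_0=\infty$). Here $\|\eta\|\lesssim\varrho|q|^{-3/2}$, which is bounded if $p_0\notin\mathcal C$.

Let $p_0\in\mathcal C$, and put $\Phi=M_u[v]=fq^2$. By Lemma A.1(3), $\Phi|_{q=0}\not\equiv0$. Write $\Phi|_{q=0}=z^j\Phi_1$ with $\Phi_1|_{z=0}\not\equiv0$. Lemma A.1(1), applied to $M_u$ for a generic real $u$, gives $j\le4$.

The function $\Phi_1|_{z=0}$ is a linear combination of the functions $u\sigma_i/(1+u\sigma_i)$. It has degree at most 5 and vanishes at $u=0$, so its order at $u_0$ is at most 4. By (L1), $(z)+\frac14(\Phi_1)$ is lc on the surface $q=0$, and hence so is $\frac14(z^j\Phi_1)$. By (L1) again, $(q)+\frac14(\Phi)$ is lc. Thus
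$$\|\eta\|\lesssim|q|^{-1/2}|\Phi|^{1/4}=|y|^{1/4}.$$

**Case 2: $u_0=-1/\sigma_i$.** Let $\Pi$ be the corresponding eigenprojection, of rank $r\le3$. Put $s=1+u\sigma_i$ and $\Phi=sM_u[v]$. Then
$$f=\frac{\Phi}{sq^2},\qquad \Phi|_{s=0}=-\Pi[v],\qquad\|\eta\|\asymp\varrho\,|s|^{-r/2}|q|^{-3/2}.$$

If $r\le2$ and $p_0\notin\mathcal C$, the bound $\varrho\lesssim|s|$ suffices. If $r\le2$ and $p_0\in\mathcal C$, then $\Pi[v]|_{\mathcal C}$ has order at most 4, by Lemma A.1(1) and (3). Two applications of (L1) show that $(s)+(q)+\frac14(\Phi)$ is lc. Hence $\|\eta\|\lesssim|s|^{5/4-r/2}|y|^{1/4}\lesssim|y|^{1/4}$.

If $r=3$, then Lemma A.4 and (L1) show that $(s)+\frac12(q)+\frac12(\Phi)$ is lc. Hence $\|\eta\|\lesssim|y|^{1/2}$.

**Case 3: $u_0=0$.** Here $\|\eta\|\asymp\varrho\,|u|^{-1}|q|^{-3/2}$. If $p_0\notin\mathcal C$, the bound $\varrho\lesssim|u|$ suffices.

If $p_0\in\mathcal C\setminus Z$, take the neighbourhood so small that $\chi\le c$ on it. Outside $B_y$ we then have $|q|\gtrsim|y|^{-1/2}$. The bound $\varrho\lesssim|uq|$ gives $\|\eta\|\lesssim|y|^{1/4}$.

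Finally, let $p_0\in Z$. The divisor $(u)+(q)+(z)$ is lc, and the ideal generated by $z$ and $q$ is locally principal on $\mathbb Y$. So $\varrho\lesssim|uq|(|z|+|q|)$. If $c^2|z|^2<|y|^{1/2}|q|$, this gives $\|\eta\|\lesssim|y|^{1/4}$. Otherwise, a point outside $B_y$ has $|U|>c$, and so
$$|u|>c|z|^{4-d}\ge c|q|^{(4-d)/2}.\tag{A.6}$$
We treat the three types of Section A.2 in turn.

*Type (a).* The restriction of $F$ to $u=q=0$ has order $d$. By (L1), applied twice, $(u)+(q)+\frac1d(F)$ is lc. Using $F=yq^2/u$ and (A.6),
$$\|\eta\|\lesssim|q|^{-1/2}|F|^{1/d}=\big(|y|\,|q|^{(4-d)/2}/|u|\big)^{1/d}\lesssim|y|.$$

*Type (b).* The cubic part of $F|_{q=0}$ is $u$ times a quadratic form in $(u,z)$ with nonzero coefficient of $z^2$, and there are no terms of lower degree. So the plane curve $uF|_{q=0}=0$ has multiplicity 4 at the origin, and each of its tangent lines has multiplicity at most 2.

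Blow up the origin. In the log pullback of half this curve, the exceptional line has coefficient 1, and the remaining part restricts to it with coefficients at most 1. By (L1), $\frac12(uF|_{q=0})$ is lc, and hence so is $(q)+\frac12(uF)$. By (A.6),
$$\|\eta\|\lesssim|y|^{1/2}|q|^{1/2}/|u|\lesssim|y|^{1/2}.$$

*Type (c).* Inequality (A.6) reads $|u|>c$, which does not occur near $u=0$. ∎

### A.5. The final estimate

Let $\mathcal G\subset\tilde{\mathbb X}\setminus f^{-1}(0)$ be the semialgebraic set where $\|\eta\|\le C|f|$, with $C$ the constant of Lemma A.5. Homotopies lift to the cover. So by Lemmas A.3 and A.5, for large $y$ every homology class of $\tilde S_y$ is represented by a cycle in $\mathcal G$.

By Hardt's theorem [3, Theorem 9.3.2], the pair $(\tilde S_y,\tilde S_y\cap\mathcal G)$ is semialgebraically trivial over a ray $[R,\infty)$. Represent the class in (A.1) at $y=R$ by a semialgebraic cycle in $\mathcal G$, and transport it by this trivialization. We obtain a semialgebraic family of compact cycles $\gamma_y\subset\tilde S_y\cap\mathcal G$ that computes the continuation of $h$.

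Cover $f^{-1}(\infty)\subset\mathbb Y$ by finitely many small compact semialgebraic neighbourhoods with algebraic coordinates $\zeta_i$ adapted to $E$. For large $y$, they cover $S_y$. In each of them, number the coordinates so that $f$ has a pole along $\zeta_1=0$. The coefficient of $\lambda_1$ in $df/f$ is then bounded away from zero. Hence on $\gamma_y$,
$$|\eta/df|\lesssim\frac{\|\eta\|}{y}\,|\lambda_2\wedge\lambda_3|\lesssim|\lambda_2\wedge\lambda_3| .$$

The cycle $\gamma_y$ avoids $E$. For each coordinate $\zeta_i$ defining a component of $E$, the minimum of $|\zeta_i|$ on the part of $\gamma_y$ in the neighbourhood is a positive semialgebraic function of $y$. It is therefore at least $y^{-L}$ for some $L$ and all large $y$ [3, Section 2.6].

Now $\lambda_2\wedge\lambda_3$ is a linear combination of four real forms $d\alpha\wedge d\beta$. Each of $\alpha,\beta$ is one of $\log|\zeta_i|$, $\arg\zeta_i$, $\operatorname{Re}\zeta_i$, $\operatorname{Im}\zeta_i$, and so ranges over an interval of length $O(\log y)$. The fibres of $(\alpha,\beta)$ on the simplices of $\gamma_y$ belong to a single semialgebraic family. They therefore have a bounded number of isolated points, uniformly in $y$. The area formula gives
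$$\int_{\gamma_y}|\lambda_2\wedge\lambda_3|=O(\log^2y)$$
in each neighbourhood. Summing over the neighbourhoods proves Proposition 4.2. ∎
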